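# Closed-Form Supergradients of Submodular Functions: Ferrers Graphs and Ingleton-Type Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Iyer and Bilmes showed that the superdifferential of a submodular function is NP hard to describe. They also identified three supergradients whose coordinates are single marginal values. We determine all formulas of this kind.

On the convex side the answer is Edmonds' greedy algorithm. On the concave side it depends on the class of functions. For general submodular functions, and equally for entropies and log-determinants, the strongest formulas are indexed by Ferrers graphs. For linear rank functions and for $M^\natural$-concave functions, every bipartite graph gives a supergradient.

The smallest graph separating the two answers gives Ingleton's inequality. We show that the inequality of a graph defines a facet of the cone of linear rank functions exactly when no two neighborhoods on the same side are nested. This yields $2^{n^2/4-O(n\log n)}$ explicit, inequivalent facets on $n$ variables.

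## 1 Introduction

Let $V$ have $n$ elements and let $f:2^V\to\mathbb R$ satisfy $f(\emptyset)=0$. Write $f(e\mid S)=f(S+e)-f(S)$ for $e\notin S$. The function is *submodular* if these marginal values do not increase as $S$ grows. Its *superdifferential* at $X\subseteq V$ is

$$\partial^f(X)=\{x\in\mathbb R^V: f(Y)-x(Y)\le f(X)-x(X)\ \text{ for all }Y\subseteq V\}.$$

Reversing the inequality defines the *subdifferential* $\partial_f(X)$. Throughout, $\bar X=V\setminus X$, the letter $i$ denotes an element of $\bar X$, and $j$ denotes an element of $X$.

**Formulas for subgradients.** Order $V$ with $X$ first, and give each element its marginal value over its predecessors. The resulting greedy vector is a subgradient [5, 6].

**Formulas for supergradients.** Iyer and Bilmes [11] work with three supergradients:

| | coordinate $j\in X$ | coordinate $i\in\bar X$ |
|---|---|---|
| $\hat g$ | $f(j\mid X-j)$ | $f(i\mid\emptyset)$ |
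| $\check g$ | $f(j\mid V-j)$ | $f(i\mid X)$ |
| $\bar g$ | $f(j\mid V-j)$ | $f(i\mid\emptyset)$ |

They also give an example indicating that the extreme points of $\partial^f(X)$ have no generic closed form. Each vector above has the form $(f(e\mid A_e))_{e\in V}$, with sets $A_e$ that do not depend on $f$. We ask: *which choices of the sets $A_e$ always give a supergradient?*

### 1.1 Motivation and Past Work

The three supergradients come from inequalities of Nemhauser, Wolsey and Fisher [16]. They underlie the semigradient algorithms of [12] and the inner bounds of [11]. Stronger bounds are known for particular functions, for example by lifting for concave functions of a modular function [1] and by roof duality for quadratic functions [10]. We know of no earlier classification.

The answer turns out to involve linear rank inequalities. Ingleton [13] found the first one that does not follow from the polymatroid axioms. Gaussian variables can violate it [18]. Dougherty, Freiling and Zeger [4] described the cone of linear rank functions on five variables and gave general families of valid inequalities. Kinser [14] found, for each $n\ge4$, one new facet up to relabeling. A recent preprint [19] shows that the cone on twenty variables is not polyhedral, and notes that its proof does not identify facets. We know of no earlier family shown to contain $2^{\Omega(n^2)}$ facets.

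Several of our tools are borrowed. Intersecting subspaces is the common information method of [9, 4]. Kinser also proves his facet theorem with uniform matroids on subsets and Möbius inversion. The validity of the Ferrers formulas is closely related to classical pruning rules for submodular maximization [7], as we explain in Section 4.

### 1.2 Our Contributions

- We attach a formula $g^G$ to each bipartite graph $G$ between $X$ and $\bar X$. The empty and complete graphs give $\hat g$ and $\check g$. Up to weakening, these are exactly the formulas valid for linear rank functions, for $M^\natural$-concave functions, or for cut functions (Theorem 3.3).
- For general submodular functions, entropies or log-determinants, exactly the Ferrers graphs remain (Theorem 3.5). The main step is an explicit Gaussian counterexample for cycles of every even length.
- The Ferrers formulas give an inner bound on $\partial^f(X)$ with an $O(n^2)$ membership test. None of them is redundant, even under convex combinations (Section 4).
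- We determine which graphs give facets of the linear rank cone, and almost all do (Theorem 5.1). The same inequalities are facets of the cones generated by matroid rank functions and by $M^\natural$-concave functions.

### 1.3 Road-Map of this paper

Section 2 fixes notation and treats subgradients, for contrast. Section 3 classifies the supergradient formulas. Section 4 studies the resulting inner bounds, and Section 5 the resulting facets.

## 2 Marginal Formulas and Convexity

A *marginal formula* is a family $A=(A_e)_{e\in V}$ with $A_e\subseteq V-e$. It assigns to $f$ the vector $g^A(e)=f(e\mid A_e)$.

A *linear rank function* has the form $f(S)=\dim W(S)$, where $W(S)=\sum_{e\in S}W_e$ and the $W_e$ are subspaces of a finite-dimensional vector space. For nonempty $D\subseteq V$ put

$$c_D(S)=[S\cap D\ne\emptyset],\qquad d_D(S)=|S\cap D|-[D\subseteq S],$$

where brackets denote indicators. These are the rank functions of a parallel class and of a circuit, with loops outside $D$. They are graphic, and hence linear over every field.

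The following elementary statement may well be folklore.

**Proposition 2.1.** *The following are equivalent.*

1. *$g^A\in\partial_f(X)$ for every submodular $f$.*
2. *$g^A\in\partial_f(X)$ for every linear rank function $f$.*
3. *There is an order of $V$ with $X$ first in which each $A_i$ contains all predecessors of $i$, and each $A_j$ contains only predecessors of $j$.*

*Proof.* Under (3), $g^A$ arises from a greedy subgradient by lowering coordinates in $\bar X$ and raising coordinates in $X$. This gives (1), and (1) implies (2).

Assume (2). Testing $c_{\{i,j\}}$ at $Y=X+i$ and at $Y=X-j$ gives $j\in A_i$ and $i\notin A_j$. For distinct elements, draw an arc $i\to i'$ if $i'\notin A_i$, and an arc $j'\to j$ if $j'\in A_j$. If $D\subseteq\bar X$ is the vertex set of a directed cycle, then $d_D$ violates the constraint at $X\cup D$. If $D\subseteq X$ is the vertex set of one, then $c_D$ violates the constraint at $X\setminus D$. So both digraphs are acyclic, and topological orders give (3). ∎

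Thus linear rank functions admit no additional formulas on the convex side.

## 3 Marginal Formulas and Concavity

Call $A$ *valid* for $f$ if $g^A\in\partial^f(X)$. Equivalently, the slack

$$s_A(Y)=f(X)-f(Y)+g^A(Y\setminus X)-g^A(X\setminus Y)$$

is nonnegative for every $Y$. The slack is linear in $f$ and vanishes on modular functions. Validity is therefore preserved by nonnegative combinations, by limits, and by adding modular functions.

### 3.1 Graph supergradients

Let $G$ be a bipartite graph with sides $\bar X$ and $X$ and with neighborhoods $N(e)$. Its formula has the conditioning sets

$$B_i=N(i),\qquad B_j=(X-j)\cup N(j).$$

We write $g^G$ and $s_G$ for its vector and its slack.

A formula $A$ is a *weakening* of $G$ if $A_i\subseteq B_i$ and $A_j\supseteq B_j$ for all $i,j$. For submodular $f$ this implies $s_A\ge s_G$. For instance, $\bar g$ is a weakening of every graph.

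A bipartite graph is *Ferrers* if its vertices have a linear order in which $ij$ is an edge exactly when $i\prec j$. Equivalently, the neighborhoods on one side form a chain under inclusion.

**Lemma 3.1.** *Suppose $A$ is valid for $c_D$ whenever $|D|=2$. Then $A_i\subseteq X$, $A_j\supseteq X-j$, and $j\in A_i$ implies $i\in A_j$. Hence $A$ is a weakening of the graph $\{ij:j\in A_i\}$.*

*Proof.* Each possible failure gives slack $-1$.

- If $i'\in A_i\cap\bar X$, take $D=\{i,i'\}$ and $Y=X+i$.
- If $j'\in(X-j)\setminus A_j$, take $D=\{j,j'\}$ and $Y=X-j$.
- If $j\in A_i$ and $i\notin A_j$, take $D=\{i,j\}$ and $Y=X-j+i$. ∎

**Lemma 3.2.** *If $f$ is submodular and the subgraph of $G$ induced on $X\triangle Y$ is Ferrers, then $s_G(Y)\ge0$.*

*Proof.* Pass from $X$ to $Y$ by flipping the elements of $X\triangle Y$ in the Ferrers order. When $i$ is added, none of its neighbors has been removed. The current set contains $B_i$, so the gain is at most $g^G(i)$. When $j$ is removed, every element added so far is a neighbor of $j$. The remaining set lies in $B_j$, so the loss is at least $g^G(j)$. Sum over the steps. ∎

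**Example 3.1.** The smallest graph that is not Ferrers has $X=\{a,b\}$, $\bar X=\{c,d\}$ and edges $ca$, $db$. The condition $s_G(\bar X)\ge0$ reads

$$f(a)+f(b)+f(cd)+f(abc)+f(abd)\le f(ab)+f(ac)+f(ad)+f(bc)+f(bd).$$

This is Ingleton's inequality.

### 3.2 Supergradients for subclasses of submodular functions

We use three standard facts about $M^\natural$-concave set functions [15]. They are submodular, they include all matroid rank functions, and for them $x\in\partial^f(X)$ holds as soon as the constraints with $|Y\setminus X|\le1$ and $|X\setminus Y|\le1$ hold.

**Theorem 3.3.** *Fix any field. For a marginal formula $A$, the following are equivalent.*

1. *$A$ is a weakening of a bipartite graph.*
2. *$A$ is valid for all linear rank functions over the field.*
3. *$A$ is valid for all $M^\natural$-concave functions.*
4. *$A$ is valid for all cut functions of undirected graphs.*

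*Proof.* The cut function of a single edge $D$ is $2c_D(S)-|S\cap D|$. So each of (2) and (3) implies (4), and (4) implies (1) by Lemma 3.1. A graph with at most one vertex on each side is Ferrers, so (1) implies (3) by Lemma 3.2.

It remains to prove that $s_G(Y)\ge0$ when $f(S)=\dim W(S)$. Put

$$Z_i=W_i\cap W(B_i),\qquad Z=W(X\cap Y)+\sum_{i\in Y\setminus X}Z_i\ \subseteq\ W(X).$$

The codimension of $Z_i$ in $W_i$ is $g^G(i)$. Therefore

$$f(Y)\le\dim Z+g^G(Y\setminus X).\tag{1}$$

We claim that $Z\subseteq W(B_j)$ for every $j\in X\setminus Y$. First, $X\cap Y\subseteq B_j$. If $ij\in G$, then $Z_i\subseteq W_i$ and $i\in B_j$. If $ij\notin G$, then $Z_i\subseteq W(X-j)$. This proves the claim.

Now add the spaces $W_j$, $j\in X\setminus Y$, to $Z$ one at a time, ending at $W(X)$. Just before $W_j$ is added, the current space lies in $W(B_j)$. So its dimension rises by at least $g^G(j)$, and

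$$f(X)\ge\dim Z+g^G(X\setminus Y).\tag{2}$$

Subtracting (1) from (2) completes the proof. ∎

By taking nonnegative combinations, every $g^G$ is also a supergradient of coverage functions, facility location functions, hypergraph cut functions and sums of weighted matroid rank functions.

### 3.3 Supergradients for general submodular functions

A *log-determinant function* has the form $f(S)=\log\det\Sigma_S$, where $\Sigma_S$ is a principal submatrix of a real positive definite matrix. An *entropy function* has the form $f(S)=H(\xi_S)$ for finite-valued random variables $\xi_e$. Both kinds are submodular.

Example 3.1 gives one obstruction to validity. An arbitrary formula may contain only longer cyclic obstructions, and the next lemma handles all of them.

**Lemma 3.4.** *Let $m\ge2$, $I=\{i_k:k\in\mathbb Z_m\}$, $J=\{j_k:k\in\mathbb Z_m\}$ and $U=I\cup J$. Some log-determinant function on $U$ satisfies*

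$$\Psi_m:=f(J)-f(I)+\sum_k f(i_k\mid j_k)-\sum_k f(j_{k+1}\mid U-j_{k+1}-i_k)<0.$$

*Proof.* **The matrix.** Let $C_r$ be the Catalan numbers, and let

$$p(x)=\tfrac12\bigl(1-\sqrt{1-4x}\bigr)=\sum_{r\ge1}C_{r-1}x^r\qquad(|x|<\tfrac14).$$

Then $p(1-p)=x$ and $|p|<\frac12$. Fix $0<u<\frac12$. For each $m$th root of unity $z$, put

$$p=p(u^2z),\quad q=1-p,\quad L=|p|+|q|,\quad b=u(1+z),\quad \delta=1-2\operatorname{Re}p>0.$$

Since $pq=u^2z$, we have $u^2=|p||q|$ and $|b|^2=2u\operatorname{Re}b=2|p||q|+2\operatorname{Re}(pq)$. Hence

$$L|q|+\frac{u^2L}{|q|}-2u\operatorname{Re}b=L^2-|b|^2=|q-\bar p|^2=\delta^2.\tag{3}$$

It follows that the Hermitian matrix $M(z)$ below is positive definite with determinant one:

$$M(z)=\frac1\delta\begin{pmatrix}L/|q|&\bar b\\ b&L|q|\end{pmatrix},\qquad M(z)^{-1}=\frac1\delta\begin{pmatrix}L|q|&-\bar b\\ -b&L/|q|\end{pmatrix}.$$

Define $\Sigma$ by letting its block with rows $(j_k,i_k)$ and columns $(j_l,i_l)$ be

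$$\frac1m\sum_z z^{k-l}M(z).$$

This matrix is real because $M(\bar z)=\overline{M(z)}$. It is unitarily equivalent to $\bigoplus_zM(z)$, so it is positive definite. Its inverse $\Lambda$ is given by the same expression with $M(z)^{-1}$ in place of $M(z)$. Let $f(S)=\log\det\Sigma_S$.

**The terms of $\Psi_m$.** The submatrices $\Sigma_J$ and $\Sigma_I$ are circulant, with eigenvalues $L/(|q|\delta)$ and $L|q|/\delta$. Thus

$$f(J)-f(I)=-2\sum_z\log|q|.$$

Put $\delta_0=\frac1m\sum_z\delta$. A Schur complement is the minimum of the corresponding quadratic form. So (3) gives

$$e^{f(i_k\mid j_k)}\le\Sigma_{i_ki_k}-2u\Sigma_{i_kj_k}+u^2\Sigma_{j_kj_k}=\delta_0.$$

Next let $i=i_k$ and $j=j_{k+1}$. Since $\bar zb=\bar b$, we have $\Lambda_{ij}=-\frac1m\sum_z\operatorname{Re}b/\delta$. Jacobi's identity $\det\Sigma_{U\setminus T}=\det\Sigma\,\det\Lambda_T$ and (3) give

$$e^{-f(j\mid U-j-i)}=\Lambda_{jj}-\frac{\Lambda_{ij}^2}{\Lambda_{ii}}\le\Lambda_{jj}+2u\Lambda_{ij}+u^2\Lambda_{ii}=\delta_0.$$

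**The sign.** Using $\log\delta_0\le\delta_0-1$, we obtain

$$\Psi_m\le-2\sum_z\log|q|+2\sum_z(\delta-1)=2\operatorname{Re}\sum_z h(u^2z),$$

where $h(x)=-\log(1-p(x))-2p(x)$. From $p'=1/(1-2p)$ we get $h'=-1/(1-p)=-p/x$. Hence $h(x)=-\sum_{r\ge1}C_{r-1}x^r/r$. Summing over the roots of unity keeps only the exponents divisible by $m$, so

$$\Psi_m\le-2\sum_{t\ge1}\frac{C_{tm-1}}{t}\,u^{2tm}<0.\qquad∎$$

**Theorem 3.5.** *For a marginal formula $A$, the following are equivalent.*

1. *$A$ is a weakening of a Ferrers graph.*
2. *$A$ is valid for all submodular functions.*
3. *$A$ is valid for all entropy functions.*
4. *$A$ is valid for all log-determinant functions.*

*Proof.* Lemma 3.2 shows that (1) implies (2), and (2) clearly implies (3).

For (3) ⇒ (4) we use the standard quantization argument [17, 3]. If $\xi$ is Gaussian with covariance $\Sigma$, then as $k\to\infty$,

$$H(\lfloor k\xi_S\rfloor)-|S|\log k\ \longrightarrow\ \tfrac12\log\det\Sigma_S+\tfrac{|S|}2\log(2\pi e).$$

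For each $k$, the entropies of $\lfloor k\xi\rfloor$ are limits of those of its finite-valued truncations. Validity survives limits and modular shifts, so (4) follows.

Assume (4). A correlation matrix with just one correlated pair $D$ gives a positive multiple of $c_D$, up to a modular function. So Lemma 3.1 applies. Draw an arc $i\to j$ when $j\in A_i$, and an arc $j\to i$ when $i\notin A_j$. By that lemma there is no cycle of length two.

Suppose there is a longer directed cycle, with vertex set $U$. Label it so that $j_k\in A_{i_k}$ and $i_k\notin A_{j_{k+1}}$. Take the matrix of Lemma 3.4 on $U$ and extend it by an identity block. The resulting $f$ depends only on $S\cap U$, and submodularity gives

$$s_A(X\triangle U)\le\Psi_m<0.$$

This contradicts (4), so the digraph is acyclic.

Take a topological order, and let $G$ be its Ferrers graph. If $j\in A_i$ then $i\prec j$, so $A_i\subseteq B_i$. If $i\prec j$ then there is no arc $j\to i$, so $i\in A_j$. Together with $A_j\supseteq X-j$, this gives $A_j\supseteq B_j$. ∎

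## 4 Inner Bounds on the Superdifferential

For a graph $G$, let

$$Q^G=\{x: x_i\ge g^G(i)\text{ for all }i\in\bar X,\quad x_j\le g^G(j)\text{ for all }j\in X\}.$$

Whenever $g^G$ is a supergradient, $Q^G\subseteq\partial^f(X)$. The largest inner bound in [11] is the convex hull of the two orthants given by the empty and complete graphs.

Let $Q^{\mathrm{Fer}}$ be the union of $Q^G$ over all Ferrers graphs. Their number is a poly-Bernoulli number [2], and it is at least $(k!)^2$ when $|X|=|\bar X|=k$. The union can nevertheless be searched quickly.

**Proposition 4.1.** *For submodular $f$, membership in $Q^{\mathrm{Fer}}$ can be decided with $O(n^2)$ evaluations of $f$.*

*Proof.* Build the order from the back, and let $R$ be the set already placed. Call $i\notin R$ *available* if $x_i\ge f(i\mid R\cap X)$. Call $j\notin R$ *available* if $x_j\le f(j\mid(V-j)\setminus(R\cap\bar X))$. Place available elements for as long as possible. If all elements are placed, the order certifies membership.

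Conversely, suppose some order certifies membership and $R\ne V$. Its last element outside $R$ has all its successors in $R$. By submodularity, availability persists as $R$ grows. So that element is available, and the procedure continues. ∎

The two tests are the pruning rules of [7], applied to $f-x$. Theorem 3.5 therefore shows that these rules are complete in a precise sense: they recover every certificate of optimality given by a universally valid marginal formula.

**Proposition 4.2.** *Let $f$ be the cut function of the complete bipartite graph between $X$ and $\bar X$. Then $\partial^f(X)=\operatorname{conv}Q^{\mathrm{Fer}}$. The Ferrers graphs give distinct extreme points, and these are all the extreme points.*

*Proof.* Here $f(X\triangle K)=f(X)-f(K)$. Put $y_j=x_j$ and $y_i=-x_i$. Then $x\in\partial^f(X)$ says that $y(K)\le f(K)$ for all $K$. By Edmonds' theorem [5], the extreme points of this polyhedron are the greedy vectors, and its recession cone is $-\mathbb R_+^V$.

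Given an order, orient every edge forward. Its greedy vector is out-degree minus in-degree. After the sign change, this is $g^G$ for the Ferrers graph of the order.

Finally, suppose two acyclic orientations have the same degrees. The arcs on which they differ form an acyclic digraph with equal in-degree and out-degree at every vertex. Such a digraph has no arcs, so the orientations coincide. ∎

## 5 Polyhedral Aspects of the Graph Inequalities

Assume from now on that $|X|,|\bar X|\ge2$. The slack at the set opposite to $X$ is the linear functional

$$\Phi_G(f)=f(X)-f(\bar X)+\sum_{i\in\bar X}f(i\mid B_i)-\sum_{j\in X}f(j\mid B_j).$$

We apply it also to functions with $f(\emptyset)\ne0$. It vanishes on constants and on modular functions. It is nonzero, since $\Phi_G(c_{\{j,j'\}})=\Phi_G(c_{\{i,i'\}})=1$.

Let $\mathcal L_n$ be the closed convex cone generated by the linear rank functions on $V$, either over one fixed field or over all fields. A *facet* is a face of codimension one. Call $G$ *Sperner* if $N(e)\not\subseteq N(e')$ for all distinct $e,e'$ on the same side.

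**Theorem 5.1.** *The inequality $\Phi_G\ge0$ defines a facet of $\mathcal L_n$ if and only if $G$ is Sperner. In that case, the hyperplane $\{f: f(\emptyset)=0,\ \Phi_G(f)=0\}$ is spanned by the functions $c_D$ and $d_D$ that lie on it. Hence the inequality also defines a facet of the cones generated by matroid rank functions and by $M^\natural$-concave functions.*

### 5.1 Two spaces of tight functions

We first record a symmetry. Let $f^\circ(S)=f(V\setminus S)$. Let $G^c$ be the bipartite complement of $G$, with the roles of $X$ and $\bar X$ exchanged. Its conditioning sets are $(V-e)\setminus B_e$, so

$$\Phi_G(f^\circ)=\Phi_{G^c}(f).\tag{4}$$

Define two vector spaces of functions $\phi:2^V\to\mathbb R$.

- $\mathcal U$ consists of those that are constant on the supersets of $\bar X$ and satisfy $\phi(S+i)=\phi(S)$ whenever $N(i)\subseteq S$.
- $\mathcal U'$ consists of those that are constant on the subsets of $\bar X$ and satisfy $\phi(S+j)=\phi(S)$ whenever $S\cap\bar X\subseteq N(j)$.

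**Lemma 5.2.** *Every function in $\mathcal U+\mathcal U'$ is a linear combination of a constant, a modular function, and functions $c_D$, $d_D$ on which $\Phi_G$ vanishes.*

*Proof.* Let $\phi\in\mathcal U$. Then $\phi(i\mid B_i)=0$. Each of the sets $X$, $\bar X$, $B_j$ and $B_j+j$ can be enlarged to a superset of $\bar X$ by adding elements $i$ whose neighborhoods it contains. So $\phi$ equals $\phi(V)$ on all of them, and $\Phi_G(\phi)=0$.

Call $C\subseteq V$ *closed* if $N(i)\subseteq C$ implies $i\in C$, and $\bar X\subseteq C$ implies $C=V$. Closed sets are preserved by intersection, and $\phi(S)$ depends only on the closure of $S$. By Möbius inversion on the closed sets, $\phi$ is a linear combination of the functions $S\mapsto[S\subseteq C]$ with $C$ closed.

Each of these functions belongs to $\mathcal U$, so $\Phi_G$ vanishes on it. Each is either constant or equal to $1-c_{V\setminus C}$. This proves the claim for $\mathcal U$.

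The map $\phi\mapsto\phi^\circ$ carries the space $\mathcal U$ of $G^c$ onto the space $\mathcal U'$ of $G$. It sends $[S\subseteq V\setminus D]$ to $[D\subseteq S]=|S\cap D|-d_D(S)$. Now apply (4). ∎

**Lemma 5.3.** *Let $G$ be Sperner. If $f(X)=f(\bar X)$ and $f(e\mid B_e)=0$ for all $e$, then $f\in\mathcal U+\mathcal U'$.*

*Proof.* We construct $\phi\in\mathcal U$ with $f-\phi\in\mathcal U'$. Index sets by $K=S\triangle X$, and put $F(K)=f(X\triangle K)$. Orient every pair $i,j$: draw $i\to j$ if $ij\in G$, and $j\to i$ otherwise.

Because $G$ is Sperner, any two vertices on the same side lie on a common directed 4-cycle. In particular, this digraph is strongly connected.

**Step 1: deleting sinks.** A *sink* of $K$ is an element of $K$ with no out-neighbor in $K$. Give the deletion of a sink $e$ weight $0$ if $e\in\bar X$, and weight $F(K)-F(K-e)$ if $e\in X$.

Two sinks of $K$ must lie on the same side. They can therefore be deleted in either order, with the same total weight. By induction on $|K|$, all maximal sequences of deletions from $K$ end at the same set $\kappa(K)$ and have the same total weight $\psi(K)$. For a function $\gamma$ still to be chosen, put

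$$\phi(X\triangle K)=\psi(K)+\gamma(\kappa(K)).$$

If $i\notin S\supseteq N(i)$, then $i$ is a sink of $(S+i)\triangle X$, so $\phi(S+i)=\phi(S)$. If $j\notin S$ and $S\cap\bar X\subseteq N(j)$, then $j$ is a sink of $S\triangle X$, so $f-\phi$ agrees on $S$ and $S+j$. It remains to arrange the two constancy conditions, in the form

$$\phi(X\triangle K)=0\ \ \text{ if }K\supseteq\bar X,\qquad \phi(X\triangle K)=F(K)-f(\bar X)\ \ \text{ if }K\supseteq X.\tag{5}$$

These agree at $K=V$, the only set to which both apply.

**Step 2: small sets.** The sets $\bar X$, $\bar X+j$, $X$ and $X+i$ contain no directed cycle, so $\kappa$ is empty on them. Put $\gamma(\emptyset)=0$. Direct computation gives the following values.

- $\psi(\bar X)=0$.
- $\psi(\bar X+j)=F(N(j)+j)-F(N(j))=-f(j\mid B_j)=0$. Here we delete $\bar X\setminus N(j)$, then $j$, then $N(j)$.
- $\psi(X)=F(X)-f(X)$.
- $\psi(X+i)=F(X+i)-f(i\mid B_i)-f(X)$. Here we delete $N(i)$, then $i$, then the rest.

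By the hypotheses on $f$, (5) holds in all four cases.

**Step 3: large sets.** The remaining sets in (5) are $\bar X\cup J$ with $J\subseteq X$, $|J|\ge2$, and $X\cup I$ with $I\subseteq\bar X$, $|I|\ge2$. A vertex on a directed cycle is never deleted. Hence

$$\kappa(\bar X\cup J)\cap X=J,\qquad \kappa(X\cup I)\cap\bar X=I.$$

So $\kappa$ is nonempty and injective on each of the two families.

Suppose $\kappa(\bar X\cup J)=\kappa(X\cup I)=C$. A deleted vertex has no out-neighbor in $C$, and the two sets together cover $V$. Thus no arc enters $C$ from outside. Strong connectivity forces $C=V$, so both sets equal $V$.

Distinct large sets therefore have distinct nonempty values of $\kappa$. We can choose $\gamma$ on these values to satisfy (5). ∎

### 5.2 The facets

*Proof of Theorem 5.1.* The inequality is valid on all three cones by Theorem 3.3.

Let $G$ be Sperner, and let $f(\emptyset)=\Phi_G(f)=0$. Subtract from $f$ the modular function with weights $g^G$. The difference satisfies the hypotheses of Lemma 5.3. By Lemma 5.2, $f$ is a linear combination of a constant and of functions $c_D,d_D$ on the hyperplane; note that the $c_{\{e\}}$ span the modular functions. Evaluating at $\emptyset$ shows that the constant is zero. This proves the spanning statement, and with it the facet statements.

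For the converse, suppose $N(i)\subseteq N(i')$ with $i\ne i'$. Put

$$E(f)=f(i\mid B_i)-f(i\mid B_i+i').$$

We claim that $\Phi_G\ge E$ on $\mathcal L_n$. Repeat the proof of Theorem 3.3 with $Y=\bar X$, replacing the one space $Z_i$ by

$$Z_i=W(B_i)\cap(W_i+W_{i'}).$$

If $ij\in G$ then also $i'j\in G$. So we still have $Z\subseteq W(B_j)$ for all $j$, and (2) holds.

For (1), add the spaces $W_l$, $l\in\bar X$, to $Z$, with $W_i$ last. Each $l\ne i$ raises the dimension by at most $g^G(l)$. The space then contains $Z_i+W_{i'}$, which contains $W_i\cap W(B_i+i')$. So the last step raises the dimension by at most $f(i\mid B_i+i')$. This proves the claim.

Since $E\ge0$, the face $\Phi_G=0$ lies in the hyperplane $E=0$. The two functionals are linearly independent, because $E(c_{\{i,i'\}})=1$, $E(c_{\{j,j'\}})=0$ and $\Phi_G(c_{\{j,j'\}})=1$. So the face is not a facet.

If the nested neighborhoods belong to two elements of $X$, apply this argument to $G^c$ and use (4). This is permitted because the dual $f(V\setminus S)-f(V)+\sum_{e\in S}f(e)$ of a linear rank function is a linear rank function over the same field. ∎

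We now count these facets. In a Sperner graph, no neighborhood is empty or a whole side. It follows that the $2n+2$ sets $X,\bar X,B_e,B_e+e$ are distinct, so each has coefficient $\pm1$ in $\Phi_G$. (The equality $B_j=B_i+i$ would require both $i\in N(j)$ and $j\notin N(i)$.)

If moreover all degrees are at least two, then $B_i+i$ is the only one of these sets that meets $\bar X$ exactly in $\{i\}$. In that case no other Sperner graph on the same sides has the same functional.

**Corollary 5.4.** *The cone $\mathcal L_n$ has at least $(1-o(1))\,2^{\lfloor n^2/4\rfloor}$ facets of the form $\Phi_G\ge0$, and hence $2^{n^2/4-O(n\log n)}$ up to permutations of $V$. None of these is a nonnegative combination of substitution instances of linear rank inequalities in fewer than $n/2$ variables.*

*Proof.* Take $|X|=\lfloor n/2\rfloor$. A uniformly random $G$ is Sperner with all degrees at least two, except with probability $O(n^2(3/4)^{n/2})$. This gives the counts.

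If a facet inequality is a nonnegative combination of valid inequalities, it is a multiple of one of them. So suppose $\Phi_G$ arises by substituting subsets $S_1,\dots,S_k$ of $V$ for the variables of an inequality. Each set $B_i+i$ is then a union of some of the $S_l$. Thus for each $i$, some $S_l$ meets $\bar X$ exactly in $\{i\}$. Hence $k\ge|\bar X|\ge n/2$. ∎

For superdifferentials, this means that almost every graph formula enlarges the inner bound given by all the others.

**Corollary 5.5.** *Let $G$ be Sperner with all degrees at least two. There is a sum $f$ of graphic matroid rank functions for which*

$$g^G\in\partial^f(X)\setminus\operatorname{conv}\bigcup_{H\ne G}Q^H.$$

*Proof.* Let $f$ be the sum of all $c_D$ and $d_D$ on which $\Phi_G$ vanishes. Suppose $\Phi_H(f)=0$. Then $\Phi_H$ vanishes on each summand, so it is a multiple of $\Phi_G$ by Theorem 5.1. Evaluating at $c_{\{j,j'\}}$ gives $\Phi_H=\Phi_G$. The same theorem shows that $H$ is Sperner, and hence $H=G$.

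Consequently, the affine function $x\mapsto f(X)-f(\bar X)+x(\bar X)-x(X)$ is positive on every $Q^H$ with $H\ne G$. It vanishes at $g^G$. ∎

## 6 Conclusions and Future Work

The supergradient formulas with one marginal value per coordinate are now classified for each class considered here. Ferrers graphs suffice for submodular functions in general. The remaining graphs are available for linear rank functions and $M^\natural$-concave functions, and they supply a large family of facets extending Ingleton's inequality. Several questions remain open.

- We have not classified formulas whose coordinates are *averages* of marginal values. Is every such formula that is valid for all submodular functions dominated by a mixture of Ferrers formulas? For the core of a convex game, the analogous role is played by Weber's random-order values [8].
- Proposition 4.1 searches the union of the Ferrers orthants. What is the complexity of searching their convex hull, or the union over all graphs?
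- Is there a structural description of the submodular functions for which every $g^G$ is a supergradient? This cone contains both the linear rank functions and the $M^\natural$-concave functions.
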